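\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{mathtools,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\UU}{\mathbb U}
\newcommand{\TT}{\mathbb T}
\newcommand{\cT}{\mathcal T}
\newcommand{\mm}{\mathfrak m}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Nor}{\mathrm N}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ot}{^{\otimes 2}}

\title{Sharp total variation bounds for inference\\ on the mean of random functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

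\begin{abstract}
We consider the control neighbors estimator of $p$ Fourier coefficients of the mean of a random function on a hypercube. The $i$-th trajectory is measured with noise at $M_i$ random points, and $n=\sum_iM_i$. Under fourth moments and a minorization condition on the noise, the stochastic error is shown to be Gaussian up to a total variation error of order $p/\sqrt n+(\sum_iM_i^4)^{1/2}/n$. This order is exact when the $M_i$ are comparable. Moreover, the part of the error caused by discrete noisy sampling is approximately Gaussian and independent of the trajectories. We find the exact order of this second approximation for arbitrary $M_i$, from sparse to dense designs. Our results extend the Gaussian approximation of Kassi and Patilea (2025) from smooth to bounded measurable test functions, and correct its dependence on the $M_i$.
\end{abstract}

\section{Introduction}

Curves and surfaces recorded in medicine, engineering or environmental monitoring are rarely seen in full. Each unit provides noisy values at scattered locations, sometimes one and sometimes thousands. Confidence statements about the mean of such \emph{functional data} are usually calibrated with a Gaussian law, and their reliability depends on how far this law is from that of the estimator.

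We determine this distance, in total variation, for the Fourier series estimator of \cite{KP25}. There are $N$ trajectories, observed at $M_1,\dots,M_N$ random points of $[0,1]^D$, and $n=\sum_iM_i$. Let $W\in\RR^p$ be the stochastic error of the first $p$ estimated coefficients, $\Sigma$ its covariance, and $Z$ a standard Gaussian vector. Theorem 1 of \cite{KP25} states that, for three times differentiable $h$,
\begin{equation}\label{eq:KP}
\big|\EE h(W)-\EE h(\Sigma^{1/2}Z)\big|\le \mathfrak F\,p\bigg[\frac{|h|_3}{n^2}+|h|_2\Big\{\frac1{n^3}+\frac1{n^4}\sum_iM_i^2\Big\}^{1/2}\bigg],
\end{equation}
where $|h|_k$ is the largest uniform norm of a partial derivative of order $k$. For bounded $M_i$, this is the rate $p/\sqrt n$ for smooth functions of $\sqrt nW$. For noise whose law has a uniform component, we prove
\begin{equation}\label{eq:intro}
\sup_{A\ \text{Borel}}\big|\PP(W\in A)-\PP(\Sigma^{1/2}Z\in A)\big|\le C\bigg\{\frac p{\sqrt n}+\frac1n\Big(\sum_iM_i^4\Big)^{1/2}\bigg\}.
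\end{equation}
For bounded $M_i$, the rate $p/\sqrt n$ therefore holds for all events. If $M_i=M$, the bound is $p/\sqrt{NM}+M/\sqrt N$, and we show that neither term can be improved. We also show that \eqref{eq:KP} fails when the $M_i$ are large, and give a valid replacement.

The transition between sparse and dense designs was described by \cite{CY11} for the quadratic risk and by \cite{ZW16} for pointwise limit laws. For $D=1$, \cite{CH24} couple spline and series estimators with a Gaussian process in the uniform norm, in all regimes. \cite{PS26} use control neighbors with longitudinal functional data, and prove a Berry--Esseen bound for a real-valued test statistic. We know of no earlier total variation bound, and of no lower bound, for the law of the whole vector $W$.

Much more is known about sums of independent vectors $\xi_i$. Bounds over convex sets were obtained by \cite{Be05} and \cite{FK24}, and recently sharpened by \cite{Li26} and \cite{Zh26}. See \cite{FSWW26} for the Wasserstein distance and \cite{CCKK26} for rectangles. These results do not apply directly to $W$, because the weights make the contributions of different trajectories dependent. There is also a quantitative obstacle. For a standardized sum, the usual measures of error over convex sets are $\sum_i\EE\|\xi_i\|^3$ and $(\sum_i\EE\|\xi_i\|^4)^{1/2}$. With one summand per trajectory both are at least $p/\sqrt N$, whereas in \eqref{eq:intro} the dimension is compared with $\sqrt n$. To overcome both difficulties we condition on the pooled design. This freezes the weights, while the allocation of the points to the trajectories remains a uniform random permutation.

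Section \ref{sec:setup} presents the data and the estimator. Section \ref{sec:weights} collects properties of the \emph{control neighbors} weights and describes $\Sigma$. The main results are in Section \ref{sec:infer}. There we first show that $W$ behaves like the error of the ideal estimator based on complete trajectories, plus an independent Gaussian vector, and deduce \eqref{eq:intro}. Matching \emph{lower bounds} come next, followed by the corrected form of \eqref{eq:KP} and the consequences for \emph{confidence regions}. All the proofs are in the Appendix.

\section{The setup}\label{sec:setup}

Let $X$ be a real random function on $\cT=[0,1]^D$ with continuous paths, continuous mean $\mu$ and covariance $\gamma$. Put $U=X-\mu$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the order of symmetric matrices, and $x\ot=xx^\top$. The centered Gaussian law with covariance $A$ is $\Nor(A)$. The total variation distance $\TV$ is the largest difference between the probabilities of an event, and we apply it to laws and to random elements alike. The Hellinger distance between densities is $H(q,q')=\|\sqrt q-\sqrt{q'}\|_2$, so that $\TV\le H$. Unless otherwise stated, the constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $D$ and on the numbers $C_0,C_1,K$ below.

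\subsection{Data}

For non-random positive integers $M_1,\dots,M_N$, we observe the points $T_{i,m}\in\cT$ and
$$
Y_{i,m}=X_i(T_{i,m})+\sigma(T_{i,m})e_{i,m},\qquad 1\le m\le M_i,\quad1\le i\le N.
$$
The pairs $(i,m)$ are enumerated by one index $l\le n$, and the \emph{label} $i(l)$ is the trajectory of the $l$-th observation. Let $U_i=X_i-\mu$, $\UU=(U_1,\dots,U_N)$, $\TT=(T_1,\dots,T_n)$, and
$$
\mm=\frac1n\sum_iM_i^2,\qquad \mathcal N=\frac n\mm,\qquad \overline U=\sum_i\frac{M_i}nU_i .
$$
We have $1\le\mm\le n$. If all the $M_i$ equal $M$, then $\mm=M$ and $\mathcal N=N$.

\begin{definition}
A real random variable $\xi$ is \emph{$K$-regular} if $\EE\xi=0$, $\EE\xi^2=1$, $\EE\xi^4\le K$, and there is an interval $I$ of length $1/K$ such that $\PP(\xi\in A)\ge \operatorname{Leb}(A\cap I)/K$ for all Borel sets $A$.
\end{definition}

Atoms are allowed. A standardized variable with a finite fourth moment is $K$-regular for some $K$ as soon as it has a density that is positive and continuous at one point.

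\medskip
\noindent\textbf{Assumptions.}
\begin{itemize}
\item[(H1)] The $T_l$ are independent and identically distributed, and $n\ge4$.
\item[(H2)] Their density $f$ is known and satisfies $0<C_0\le f\le C_1$ on $\cT$.
\item[(D1)] The $X_i$ are independent copies of $X$, and $\int_\cT\EE[U(t)^4]\dd t\le K$.
\item[(D2)] The $e_l$ are independent copies of a variable $e$ with $\EE e=0$, $\EE e^2=1$ and $\EE|e|^3\le K$. The function $\sigma$ is measurable and $0\le\sigma\le K$.
\item[(D3)] The trajectories, the design and the $e_l$ are mutually independent.
\item[(D4)] The variable $e$ is $K$-regular and $\sigma\ge1/K$.
\end{itemize}

The H\"older conditions that \cite{KP25} impose on $\mu,f,\sigma^2$ and $\gamma$ are not needed for our theorems. On the other hand, (D1) is somewhat stronger than their condition $\EE\|U\|_2^4<\infty$, and (D4) is an additional assumption. We use (D4) only for the total variation bounds.

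\subsection{Fourier coefficients and control neighbors}

Let $\phi_0=1$, $\phi_{2j-1}(t)=\sqrt2\sin(2\pi jt)$, $\phi_{2j}(t)=\sqrt2\cos(2\pi jt)$, and let $\phi_{\mathbf k}$, $\mathbf k\in\NN^D$, be the tensor products. For an integer $d\ge0$, define
$$
\Phi=(\phi_{\mathbf k})_{k_1+\dots+k_D\le d},\qquad p=\binom{d+D}D,\qquad \psi=\Phi/f,\qquad \Pi g=\int_\cT g\Phi .
$$
Then $\|\Phi(t)\|^2\le2^Dp$ and $\|\Pi g\|\le\|g\|_2$. In \cite{KP25}, $n$ and $p$ are denoted by $\overline M$ and $\overline d$.

The weights come from \cite{LPSZ25}. Let $\widehat d_l$ be the number of design points whose nearest neighbor is $T_l$. For $k\ne l$, let $V_l^{(k)}$ be the $f$-measure of the Voronoi cell of $T_l$ once $T_k$ is deleted. Set
$$
\widehat c_l=\sum_{k\ne l}V_l^{(k)},\qquad w_l=1+\widehat c_l-\widehat d_l,\qquad Qg=\frac1n\sum_lw_lg(T_l)\psi(T_l).
$$
The estimator of $a=\Pi\mu$ is $\widehat a=n^{-1}\sum_lw_lY_l\psi(T_l)$. It satisfies $\widehat a=Q\mu+W$, where
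$$
W=\frac1n\sum_lw_l\big\{U_{i(l)}(T_l)+\sigma(T_l)e_l\big\}\psi(T_l),\qquad \Sigma=\EE[W\ot].
$$
This is the vector $W(d)$ of \cite{KP25}.

\section{The weights and the covariance of the estimator}\label{sec:weights}

Our upper bounds use the geometry of the weights only through the following result.

\begin{proposition}\label{prop:w}
Assume (H1) and (H2).
\begin{itemize}
\item[(i)] We have $\EE[w_l\mid T_l]=1$. For $q\ge1$ and $k\ne l$, $\EE[|w_l|^q\mid T_l,T_k]\le C_q$.
\item[(ii)] Let $r\in\{1,2\}$, let $c_1,\dots,c_n\in[-1,1]$, and let $g$ be a square integrable function from $\cT$ to a Euclidean space of any dimension. Then
$$
\EE\Big\|\frac1n\sum_lc_l\big\{w_l^rg(T_l)-\EE[w_1^rg(T_1)]\big\}\Big\|^2\lesssim\frac1n\int_\cT\|g\|^2 .
$$
\end{itemize}
\end{proposition}

Since the weights can be negative, they might cancel the skewness of the noise. The next result rules this out in every dimension, and will serve for the lower bounds.

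\begin{proposition}\label{prop:third}
If $f=1$, then $\liminf_{n\to\infty}\EE[w_1^3]\ge1/50$ for every $D\ge1$.
\end{proposition}

With complete trajectories, one could estimate $a$ with the error $\Pi\overline U$. The difference $W-\Pi\overline U$ is due to discrete noisy sampling. Let $\Sigma_0$ be its covariance, and define
\begin{equation}\label{eq:delta}
\delta=\Big\{\frac{p^2}n+\frac p{\mathcal N}\Big\}^{1/2}.
\end{equation}

\begin{proposition}\label{prop:cov}
Assume (H1), (H2) and (D1) to (D3). Then $\Sigma=\Sigma_0+\mathcal N^{-1}\EE[(\Pi U)\ot]$, $\operatorname{tr}(n\Sigma_0)\lesssim p$, and
$$
\Big\|n\Sigma_0-\EE\big[w_1^2\{\sigma^2(T_1)+\gamma(T_1,T_1)\}\psi(T_1)\ot\big]+\EE[(\Pi U)\ot]\Big\|_F\lesssim\delta+\delta^2 .
$$
If in addition $\sigma\ge1/K$, then $n\Sigma_0\succeq cI_p$.
\end{proposition}

\section{Fourier coefficients inference}\label{sec:infer}

\subsection{Total variation bounds by Stein's method}

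The first theorem holds for all sampling schemes, however dense or unbalanced.

\begin{theorem}\label{th:main}
Assume (H1), (H2) and (D1) to (D4). Let $G\sim\Nor(\Sigma_0)$ be independent of $\UU$. Then
$$
\TV\big((\UU,W),\ (\UU,\Pi\overline U+G)\big)\lesssim\delta .
$$
\end{theorem}

The only non-Gaussian term left is $\Pi\overline U$, which is a sum of independent vectors.

\begin{theorem}\label{th:gauss}
Let the assumptions of Theorem \ref{th:main} hold.
\begin{itemize}
\item[(i)] We have
$$
\TV\big(W,\Nor(\Sigma)\big)\lesssim\frac p{\sqrt n}+\frac1n\Big(\sum_iM_i^4\Big)^{1/2}.
$$
\item[(ii)] Suppose that $U=\sum_{j\ge1}\xi_jg_j$ in mean square in $L^2(\cT)$, with non-random functions $g_j$ and independent $K$-regular scores $\xi_j$. Then
$$
\TV\big(W,\Nor(\Sigma)\big)\lesssim\delta+\frac{(p\sum_iM_i^4)^{1/2}}{\sum_iM_i^2}.
$$
\end{itemize}
\end{theorem}

These bounds simplify when, for some constant $B\ge1$,
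\begin{equation}\label{eq:bal}
\max_iM_i\le B\,\mm .
\end{equation}
This holds in particular if the $M_i$ are comparable. Up to factors depending on $B$, the bound in (i) is then $p/\sqrt n+\mm/\sqrt{\mathcal N}$, and the bound in (ii) is $\delta$. Part (ii) therefore covers arbitrarily dense designs.

\begin{remark}
Let $\mathcal A$ be a translation invariant class of Borel sets, such as the half-spaces, the convex sets, or the balls of a norm. Condition on $G$ in Theorem \ref{th:main}. The Gaussian approximation error of $W$ over $\mathcal A$ is then seen to exceed that of $\Pi\overline U$ by at most $C\delta$. Thus Berry--Esseen bounds for complete trajectories carry over to discretely observed ones, with no assumption on the scores.
\end{remark}

\subsection{Lower bounds}

Let $\beta$ be a Beta$(3,4)$ variable, centered and scaled to unit variance, so that $\EE\beta^3>0$. Let $\mathcal P$ be the set of models in which $f=1$, $\sigma=1$, $e$ has the law of $\beta$, and $X(t)=R$ for all $t$, where $\EE R=0$ and $\EE R^4\le1$. These models satisfy our assumptions with an absolute constant $K$. They also satisfy those of Theorem 1 of \cite{KP25}. Below, $\nu$ ranges over all the laws on $\RR^p$ that are invariant under $x\mapsto-x$, and $G_\nu\sim\nu$ is independent of $\UU$.

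\begin{theorem}\label{th:lower}
\begin{itemize}
\item[(i)] There are $c,N_0>0$, depending only on $D$, such that for all $d\ge1$ and all $M_1,\dots,M_N$ with $\mathcal N\ge N_0$,
$$
\sup_{\mathcal P}\inf_\nu\TV\big((\UU,W),\ (\UU,\Pi\overline U+G_\nu)\big)\ge c\min\{1,\delta\}.
$$
\item[(ii)] There are $c,N_0>0$, depending only on $D$ and $B$, such that for all $d\ge0$ and all $M_1,\dots,M_N$ satisfying \eqref{eq:bal} and $\mathcal N\ge N_0$,
$$
\sup_{\mathcal P}\inf_\nu\TV(W,\nu)\ge c\min\Big\{1,\ \frac p{\sqrt n}+\frac\mm{\sqrt{\mathcal N}}\Big\}.
$$
\end{itemize}
\end{theorem}

Hence Theorem \ref{th:main} gives the exact worst-case order, and so does Theorem \ref{th:gauss}(i) under \eqref{eq:bal}. Changing the covariance of the approximating law cannot improve either rate.

\begin{remark}
For a mean of H\"older regularity $\alpha$, \cite{KP25} take $p\asymp n^{D/(2\alpha+D)}$. Let the $M_i$ be comparable and $N\to\infty$. Then $\TV(W,\Nor(\Sigma))\to0$ uniformly over our model class if and only if
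$$
\alpha>D/2\qquad\text{and}\qquad \mm=o(\sqrt N).
$$
Alternatively, choose $p$ to balance squared bias and variance, that is $p^{-2\alpha/D}\asymp p/n+1/\mathcal N$. Then $\delta^2\asymp p^{1-2\alpha/D}$. As $\mathcal N\to\infty$, the approximation of Theorem \ref{th:main} is thus uniformly valid if and only if $\alpha>D/2$, whatever the $M_i$. The same threshold appears in the asymptotic equivalence theory of regression \citep{Re08}. Our lower bounds concern all Borel sets. They do not exclude Gaussian approximation of a particular statistic, such as a supremum, for larger $p$.
\end{remark}

\subsection{Smooth test functions}

Let $[h]_2=\sup_x\|\nabla^2h(x)\|_F$. For $k\ge3$, let $[h]_k$ be the supremum of the absolute $k$-th derivative of $h$ along unit directions. The next bound does not require (D4), so it covers discrete noise and noiseless data.

\begin{theorem}\label{th:smooth}
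Assume (H1), (H2) and (D1) to (D3). For every $h\in C^3(\RR^p)$ with $[h]_2+[h]_3<\infty$,
$$
\big|\EE h(W)-\EE h(\Sigma^{1/2}Z)\big|\lesssim[h]_2\frac{\delta+\delta^2}n+[h]_3\bigg\{\frac{p^{3/2}}{n^2}+\frac1{n^3}\sum_iM_i^3\bigg\}.
$$
\end{theorem}

For fixed $d$, this is \eqref{eq:KP} with $n^{-2}$ replaced by $n^{-3}\sum_iM_i^3$.

\begin{remark}
This correction is necessary. Take $d=0$, $M_i=M$, a model in $\mathcal P$ with $\EE R^3\ne0$, and $h(x)=\sin(\sqrt Nx)$. Then $\EE h(\Sigma^{1/2}Z)=0$. Fix $N$ and let $M\to\infty$. By Proposition \ref{prop:cov}, $W-\overline U\to0$ in $L^2$, so $\EE h(W)$ converges to
$$
\operatorname{Im}\big\{\EE\exp(\mathrm iR/\sqrt N)\big\}^N=-\frac{\EE R^3}{6\sqrt N}\exp(-\EE R^2/2)+O(N^{-1}).
$$
For large $N$ this limit is not zero, while the right side of \eqref{eq:KP} tends to zero. So \eqref{eq:KP} cannot hold with $\mathfrak F$ independent of the sample sizes. The bound of Theorem \ref{th:smooth} tends to $N^{-1/2}$, which is the true order. The argument given for \eqref{eq:KP} redraws the error at one design point and keeps the rest of the trajectory. In general this changes the law of $W$, and the resulting pair is not exchangeable.
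\end{remark}

\subsection{Confidence regions}

The error of $\widehat a$ also contains the integration error $Q\mu-\Pi\mu$. It enters our bounds only through its square.

\begin{corollary}\label{cor:full}
Let the assumptions of Theorem \ref{th:main} hold. Suppose that $\mu/f$ is bounded by $C_\mu$ and is $s$-H\"older with constant $C_\mu$, where $s\in(0,1]$. Then Theorems \ref{th:main} and \ref{th:gauss} hold with $\widehat a-a$ in place of $W$, and with the same $\Sigma_0$ and $\Sigma$, after adding $C_\mu^2\,p\,(p/n)^{2s/D}$ to the bounds.
\end{corollary}

For $p\le n$, the added term is at most $C_\mu^2p^2/n$ when $D=1$ and $s\ge1/2$, or when $D=2$ and $s=1$. The rates are then unchanged.

The mean estimator $\widehat\mu$ of \cite{KP25} is a de La Vall\'ee Poussin sum $V_L$ with coefficients $\widehat a$ and $d=4L-2$. The process $\widehat\mu-V_L\mu$ is a fixed linear image of $\widehat a-a$. Corollary \ref{cor:full} therefore bounds the coverage error of every confidence region for $V_L\mu$ calibrated with $\Nor(\Sigma)$. This includes intervals, $L^2$ balls, bands of any shape and bands for derivatives, with no anti-concentration argument. As in that paper, $\Sigma$ is treated as given, and regions for $\mu$ itself must also account for the bias $V_L\mu-\mu$.

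\appendix
\section{Proofs}

Ties between distances have probability zero and are ignored. We use the Efron--Stein inequality, coordinate by coordinate, for vectors and matrices. We also use the following result of \citet[Theorem 1.1]{DMR18}: for positive definite $A$ and $A'$, with absolute constants,
\begin{equation}\label{eq:DMR}
\TV\big(\Nor(A),\Nor(A')\big)\asymp\min\big\{1,\|A^{-1/2}(A'-A)A^{-1/2}\|_F\big\}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:w}]
Given all the points except $T_k$, the probability that $T_l$ is the nearest neighbor of $T_k$ equals $V_l^{(k)}$. This gives $\EE[w_l\mid T_l]=1$, as observed in \cite{KP25}. Two points having $T_l$ as nearest neighbor are seen from $T_l$ at an angle of at least $\pi/3$. Hence $\widehat d_l\le C$. Also, $\widehat c_l=(n-1)V_{l,1}+V_{l,2}$, where $V_{l,j}$ is the $f$-measure of the set of $t\in\cT$ whose $j$-th nearest design point is $T_l$.

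We use a radius of stabilization, in the manner of \cite{PY01}. With $B(t,r)$ denoting an open ball, define for $x\in\cT$
$$
\rho(x)=\sup\big\{\|t-x\|:\ t\in\cT,\ B(t,\|t-x\|)\text{ contains at most one of }T_4,\dots,T_n\big\}.
$$
Suppose $\rho(x)>r$, which forces $r<\sqrt D$. Moving $t$ towards $x$ shrinks the ball. So there is $t\in\cT$ with $\|t-x\|=r$ such that $B(t,r)$ contains at most one of these points. Fix an $r/2$-net of $\{t\in\cT:\|t-x\|\le r\}$ with at most $5^D$ elements. For one of its elements $z$, the ball $B(z,r/2)$ contains at most one of the points. Each such ball has probability at least $cr^D$, and $\PP(\mathrm{Bin}(n-3,q)\le1)\le2(1-q/2)^{n-3}$. Thus
\begin{equation}\label{eq:rho}
\PP(\rho(x)>r)\le C\exp(-cnr^D).
\end{equation}
Let $l\le3$. Every $t$ counted in $V_{l,1}$ or $V_{l,2}$, and every point counted in $\widehat d_l$, lies within $\rho(T_l)$ of $T_l$. Consequently $|w_l|\le C\{1+n\rho(T_l)^D\}$, and $w_l$ is determined by the points within $2\rho(T_l)$ of $T_l$. As $\rho(\cdot)$ is independent of $T_1,T_2,T_3$, part (i) follows from \eqref{eq:rho} and symmetry.

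For (ii), replace $T_1$ by an independent copy $T_1'$ and call the new weights $w_l'$. By the Efron--Stein inequality and symmetry, it suffices to show that the change in $\sum_lc_lw_l^rg(T_l)$ has second moment at most $C\int\|g\|^2$. The term $l=1$ is covered by (i). Put $b_l=|w_l^r-(w_l')^r|$. The other terms are controlled by
\begin{equation}\label{eq:ES}
\EE\Big(\sum_{l\ge2}b_l\|g(T_l)\|\Big)^2\le n\,\EE\big[b_2^2\|g(T_2)\|^2\big]+n^2\,\EE\big[b_2b_3\|g(T_2)\|^2\big].
\end{equation}
For $l\in\{2,3\}$, $b_l$ vanishes unless $T_1$ or $T_1'$ lies within $2\rho(T_l)$ of $T_l$. By \eqref{eq:rho} and the Cauchy--Schwarz inequality,
$$
\EE[b_l^2\mid T_1,T_1',T_2,T_3]^{1/2}\lesssim\exp(-cn\|T_1-T_l\|^D)+\exp(-cn\|T_1'-T_l\|^D).
$$
Integrating either exponential over one of its two points gives at most $C/n$. In \eqref{eq:ES}, integrate first over $T_3$, then over $(T_1,T_1')$, and last over $T_2$. Both terms are at most $C\int\|g\|^2$.
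\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:third}]
Write $(j)_4=j(j-1)(j-2)(j-3)$. The polynomial
$$
P(w)=(w-5/4)^2(w+5/2)=w^3-\tfrac{75}{16}w+\tfrac{125}{32}
$$
is non-negative on $[-5/2,\infty)$ and increasing on $(-\infty,-5/2]$. For integers $j\ge4$,
$$
-P(1-j)=(j+1/4)^2(j-7/2)\le0.38\,(j)_4 .
$$
This is checked directly for $j=4,5$. For $j\ge6$ it follows from $(j+1/4)^2\le j(j-1)(j-2)/3$. Since $w_1\ge1-\widehat d_1$ and $\EE w_1=1$, we get $\EE w_1^3\ge25/32-0.38\,\EE(\widehat d_1)_4$. It remains to prove that $\limsup\EE(\widehat d_1)_4\le2$.

The variable $(\widehat d_1)_4$ is bounded, and counts ordered quadruples of points having $T_1$ as nearest neighbor. By \eqref{eq:rho}, the distance from $T_1$ to the boundary exceeds $2\rho(T_1)$ with probability tending to one. On that event, the four balls centered at the points of a quadruple and passing through $T_1$ lie in $\cT$. They contain none of the other $n-5$ points. After rescaling by $(n-5)^{1/D}$, we obtain an integral of the type studied by \cite{He87}:
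$$
\limsup\EE(\widehat d_1)_4\le I_D:=\int_{\mathcal G}\exp\Big\{-\operatorname{Leb}\Big(\bigcup_{j=1}^4B(x_j,\|x_j\|)\Big)\Big\}\dd x_1\cdots\dd x_4 .
$$
Here $\mathcal G$ is the set where the directions $u_j=x_j/\|x_j\|$ make pairwise angles of at least $\pi/3$. In particular $I_1=0$.

Let $\kappa_j$ be the fraction of $B(x_j,\|x_j\|)$ lying in the cone $\{y:y^\top u_j>y^\top u_k\text{ for all }k\ne j\}$. It depends only on the directions, and the four cones are disjoint. In polar coordinates, $\mathrm dx_j$ is the product of the uniform probability for $u_j$ and the Lebesgue measure for the volume of $B(x_j,\|x_j\|)$. Integrate out the volumes, then use the arithmetic-geometric mean inequality. With independent uniform directions,
$$
I_D\le\EE\big[\mathbf 1_{\mathcal G}(\kappa_1\kappa_2\kappa_3\kappa_4)^{-1}\big]\le\EE[\mathbf 1_{\mathcal G}\kappa_1^{-4}].
$$
If $D=2$, then $\PP(\mathcal G)=(1-4/6)^3=1/27$. On $\mathcal G$ the first cone contains all directions within $\pi/6$ of $u_1$, so $\kappa_1\ge1/3+\sqrt3/(2\pi)>1/2$. Thus $I_2\le16/27$.

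Let $D\ge3$. Denote by $F_D(z)$ the fraction of the unit ball of $\RR^D$ with first coordinate above $z\ge0$. This coordinate has density proportional to $(1-x^2)^{(D-1)/2}$, so $F_D(z)$ decreases in $z$ and in $D$. The variables $z_k=\|u_1-u_k\|/2$, $k=2,3,4$, are independent and identically distributed, with
$$
\PP(z_k<1/2)=q_D:=F_{D-2}(1/2),\qquad\PP(z_k\ge2^{-1/2})=1/2 .
$$
The hyperplane $\{y:y^\top(u_1-u_k)=0\}$ is at distance $z_k$ from $u_1$. Hence $\kappa_1\ge1-\sum_kF_D(z_k)$. On $\mathcal G$, $z_k\ge1/2$ and $F_D(z_k)\le F_3(1/2)=5/32$. Put $\Psi_D=(1-3F_D)^{-4}$. Convexity gives $\kappa_1^{-4}\le\frac13\sum_k\Psi_D(z_k)$ on $\mathcal G$, and therefore
\begin{align}
I_D&\le(1-q_D)^2\,\EE\big[\Psi_D(z_2)\mathbf 1\{z_2\ge1/2\}\big]\label{eq:ID1}\\
&\le(1-q_D)^2\big\{(\tfrac12-q_D)\Psi_D(\tfrac12)+\tfrac12\Psi_D(2^{-1/2})\big\}.\label{eq:ID2}
\end{align}
For $D=3$, $z_2^2$ is uniform on $[0,1]$ and $F_3(z)=(1-z)^2(2+z)/4$. Cutting the range in \eqref{eq:ID1} at $0.6$ and $2^{-1/2}$ gives
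$$
I_3\le\tfrac9{16}(0.11\times12.6+0.14\times4.5+0.5\times2.2)<1.8 .
$$
For $D\ge4$ we use \eqref{eq:ID2}, monotonicity in $D$, and the values
\begin{gather*}
F_2(\tfrac12)=\tfrac13-\tfrac{\sqrt3}{4\pi},\qquad F_4(\tfrac12)=\tfrac13-\tfrac{3\sqrt3}{8\pi},\qquad F_5(\tfrac12)=\tfrac{53}{512},\qquad F_7(\tfrac12)=\tfrac{289}{4096},\\
F_4(2^{-1/2})=\tfrac14-\tfrac2{3\pi},\qquad F_5(2^{-1/2})=\tfrac12-\tfrac{43\sqrt2}{128}.
\end{gather*}
They yield the following bounds.
\begin{center}
\begin{tabular}{c|cccc}
$D$&$q_D\ge$&$\Psi_D(1/2)\le$&$\Psi_D(2^{-1/2})\le$&$I_D\le$\\ \hline
$4$&$0.195$&$6.8$&$1.62$&$1.9$\\
$5,\,6$&$0.126$&$4.5$&$1.4$&$1.9$\\
$\ge7$&$0$&$2.6$&$1.4$&$2$
\end{tabular}
\end{center}
Thus $I_D\le2$ in all cases.
\end{proof}

We now introduce the decomposition used in the remaining proofs. The pairs $(T_l,e_l)$ are independent and identically distributed, and permuting the points permutes the weights. The joint law of $(\UU,W,Q\mu)$ is therefore unchanged if the labels $i(1),\dots,i(n)$ are shuffled by an independent uniform permutation. \emph{From now on the labels are shuffled in this way.} Put $v_l=n^{-1/2}w_l\psi(T_l)$ and
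$$
S=\sqrt n\,(W-\Pi\overline U)=S_1+S_2+S_3,
$$
where
$$
S_1=\sum_l\sigma(T_l)e_lv_l,\qquad S_2=\sum_l(U_{i(l)}-\overline U)(T_l)\,v_l,\qquad S_3=\sqrt n\,(Q-\Pi)\overline U .
$$
Let $A_j=\EE[S_j\ot]$ and $\widehat A=\sum_l\sigma^2(T_l)v_l\ot$, so that $\EE\widehat A=A_1$. By Proposition \ref{prop:w}, for non-random $g\in L^2(\cT)$ and $k\in\{2,3,4\}$,
\begin{gather}
\EE Qg=\Pi g,\qquad\EE\|Qg-\Pi g\|^2\lesssim\frac pn\|g\|_2^2,\qquad\EE\|S_3\|^2\lesssim\frac p{\mathcal N}\le\delta^2,\label{eq:Q}\\
\EE\|\widehat A-A_1\|_F^2\lesssim\frac{p^2}n,\qquad\EE\sum_l\|v_l\|^k\lesssim n\Big(\frac pn\Big)^{k/2}.\label{eq:A}
\end{gather}
Moreover $A_1=\int\EE[w_1^2\mid T_1=t]\,\sigma^2(t)f(t)^{-1}\Phi(t)\ot\dd t$ and $1\le\EE[w_1^2\mid T_1]\le C$. Hence
\begin{equation}\label{eq:A1}
C_1^{-1}(\inf\sigma^2)\,I_p\preceq A_1\preceq CI_p .
\end{equation}

Exchanging the labels of the points $l$ and $k$ adds to $S_2$ the vector
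$$
\Delta_{lk}=z_{lk}v_l+z_{kl}v_k,\qquad z_{lk}=(U_{i(k)}-U_{i(l)})(T_l).
$$
Let $\Delta$ be $\Delta_{lk}$ at an independent uniform pair $(l,k)\in\{1,\dots,n\}^2$. Given $(\UU,\TT)$, the pair $(S_2,S_2+\Delta)$ is exchangeable. It is the classical pair for combinatorial sums; see \cite{CF15}. Let $\mathcal F$ be generated by $\UU$, $\TT$ and the labels. With $\lambda=2/n$,
\begin{equation}\label{eq:pair}
\EE[\Delta\mid\mathcal F]=-\lambda S_2,\qquad\Gamma:=\frac1{2\lambda}\EE[\Delta\ot\mid\mathcal F]=\frac1{4n}\sum_{l,k}\Delta_{lk}\ot .
\end{equation}
Exchangeability and the first identity give $\EE\Gamma=A_2$. Put $m_4(t)=\EE[U(t)^4]$. Given the design and the labels, $z_{lk}$ has fourth moment at most $16m_4(T_l)$. By Proposition \ref{prop:w}(i) and (D1),
\begin{equation}\label{eq:Dmom}
\lambda^{-1}\EE\|\Delta\|^k\lesssim n(p/n)^{k/2},\qquad k\in\{2,3,4\}.
\end{equation}

\begin{lemma}\label{lem:Gamma}
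Assume (H1), (H2) and (D1) to (D3), and let
$$
\Lambda=\EE\big[w_1^2\gamma(T_1,T_1)\psi(T_1)\ot\big]-\EE[(\Pi U)\ot].
$$
Then $\EE\|\Gamma-\Lambda\|_F\lesssim\delta$. Consequently $\|A_2-\Lambda\|_F\lesssim\delta$ and $\EE\|\Gamma-A_2\|_F\lesssim\delta$.
\end{lemma}

\begin{proof}
We condition on the labels throughout. Suppose that $\alpha_l\ge0$ are random variables with $\EE[\alpha_l^2\mid\TT]\le\lambda_l^2m_4(T_l)$, for non-random $\lambda_l\ge0$. Then
\begin{equation}\label{eq:star}
\EE\Big\|\sum_l\alpha_lv_l\ot\Big\|_F^2\le\sum_{l,k}\lambda_l\lambda_k\EE\big[m_4(T_l)(v_l^\top v_k)^2\big]\lesssim\frac{p^2}{n^2}\sum_l\lambda_l^2+\frac p{n^2}\Big(\sum_l\lambda_l\Big)^2 .
\end{equation}
For the terms $l\ne k$ we used Proposition \ref{prop:w}(i) and $\int\{\Phi(s)^\top\Phi(t)\}^2\dd t=\|\Phi(s)\|^2\lesssim p$. Recall also that $0\preceq A\preceq A'$ implies $\|A\|_F\le\|A'\|_F$.

Let $\Gamma_i$ be the part of the sum in \eqref{eq:pair} over the set $\mathcal I_i$ of pairs with $i(l)=i$ or $i(k)=i$. Then $\Gamma-\Gamma_i$ does not involve $U_i$, and
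$$
0\preceq\Gamma_i\preceq\sum_l\alpha_lv_l\ot,\qquad\alpha_l=\frac1n\sum_{k:(l,k)\in\mathcal I_i}z_{lk}^2 .
$$
In \eqref{eq:star} we may take $\lambda_l=4$ if $i(l)=i$, and $\lambda_l=4M_i/n$ otherwise. Then $\sum_l\lambda_l\le8M_i$ and $\sum_l\lambda_l^2\le32M_i$. The Efron--Stein inequality in $U_1,\dots,U_N$ gives
$$
\EE\big\|\Gamma-\EE[\Gamma\mid\TT]\big\|_F^2\le\sum_i\EE\|\Gamma_i\|_F^2\lesssim\sum_i\frac{p^2M_i+pM_i^2}{n^2}=\delta^2 .
$$

Let $U$ be independent of $\TT$, and put $\Xi_{lk}=\EE[\{U(T_l)v_l-U(T_k)v_k\}\ot\mid\TT]$. Then
$$
\EE[\Gamma\mid\TT]=\frac1{2n}\sum_{i(l)\ne i(k)}\Xi_{lk}=\sum_l\gamma(T_l,T_l)v_l\ot-\EE[(QU)\ot\mid\TT]-\frac1{2n}\sum_{i(l)=i(k)}\Xi_{lk}.
$$
We bound the three terms in expected Frobenius norm. By Proposition \ref{prop:w}(ii), the first is within $Cp/\sqrt n$ of its mean. By \eqref{eq:Q}, the second is within $C(\sqrt{p/n}+p/n)\lesssim\delta$ of $\EE[(\Pi U)\ot]$. The third lies between $0$ and $\sum_l(2M_{i(l)}/n)\gamma(T_l,T_l)v_l\ot$. By \eqref{eq:star} with $\lambda_l=2M_{i(l)}/n$, its mean square is at most $C(p^2/n+p\mm^2/n^2)\le C\delta^2$.
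\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cov}]
We have $\EE[S_1\mid\mathcal F]=0$, $\EE[S_2\mid\UU,\TT]=0$ and $\EE[S_3\mid\UU]=0$. So $S_1,S_2,S_3$ and $\Pi\overline U$ are uncorrelated. This gives the formula for $\Sigma$, and $n\Sigma_0=A_1+A_2+A_3$. Each $A_j$ has trace at most $Cp$, by \eqref{eq:A}, \eqref{eq:Dmom} and \eqref{eq:Q}. The other claims follow from Lemma \ref{lem:Gamma}, from $\|A_3\|_F\le\EE\|S_3\|^2$, and from \eqref{eq:A1}.
\end{proof}

The proof of Theorem \ref{th:main} needs two general lemmas. The first is a form of the exchangeable pair method of \cite{CM08} and \cite{RR09}, with the symmetry argument of \cite{FK22}. A bound similar to its part (iii) is in \citet[Proposition 3.2]{Zh26}.

\begin{lemma}\label{lem:stein}
The constants in this lemma are absolute.
\begin{itemize}
\item[(i)] Let $(Y,Y+\Delta)$ be an exchangeable pair in $\RR^p$ with finite fourth moments, where $Y$ is $\mathcal F$-measurable and $\EE[\Delta\mid\mathcal F]=-\lambda Y$, $\lambda>0$. Put $\Gamma=(2\lambda)^{-1}\EE[\Delta\ot\mid\mathcal F]$. For non-random $A\succeq0$, $k\in\{3,4\}$ and $g\in C^k$ with $[g]_2+[g]_k<\infty$,
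$$
|\EE g(Y)-\EE g(A^{1/2}Z)|\le[g]_2\,\EE\|\Gamma-A\|_F+[g]_k\,\lambda^{-1}\EE\|\Delta\|^k .
$$
\item[(ii)] Let $G$ be centered Gaussian with covariance at least $bI_p$, and let $|h|\le1$ be measurable. Then $g(x)=\EE h(x+G)$ satisfies $[g]_2\le C/b$ and $[g]_4\le C/b^2$.
\item[(iii)] Let $\xi_1,\dots,\xi_N$ be independent centered vectors, independent of this $G$. Then $\sum_i\xi_i+G$ is within $Cb^{-1}(\sum_i\EE\|\xi_i\|^4)^{1/2}$, in total variation, of the centered Gaussian law with the same covariance.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function
$$
F(y)=-\int_0^\infty\big\{\EE g\big(e^{-t}y+\sqrt{1-e^{-2t}}A^{1/2}Z\big)-\EE g(A^{1/2}Z)\big\}\dd t
$$
solves $\operatorname{tr}(A\nabla^2F(y))-y^\top\nabla F(y)=g(y)-\EE g(A^{1/2}Z)$, and $[F]_j\le[g]_j/j$. Put $u(t)=\Delta^\top\nabla^2F(Y+t\Delta)\Delta$. By exchangeability, $\EE[\Delta^\top\{\nabla F(Y)+\nabla F(Y+\Delta)\}]=0$ and $\EE u(1)=\EE u(0)$. Hence
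$$
2\lambda\,\EE[Y^\top\nabla F(Y)]=\EE\int_0^1u(t)\dd t,\qquad2\lambda\,\EE\operatorname{tr}(\Gamma\nabla^2F(Y))=\EE\,\frac{u(0)+u(1)}2 .
$$
The error of the trapezoidal rule is at most $\sup|u^{(k-2)}|\le[F]_k\|\Delta\|^k$. Evaluating the equation for $F$ at $Y$ and taking expectations proves (i).

(ii) Split off a component $\sqrt bZ$ from $G$, so that $g(x)=\EE\widetilde h(x+\sqrt bZ)$ with $|\widetilde h|\le1$. For symmetric $A$,
$$
|\operatorname{tr}(A\nabla^2g(x))|=b^{-1}\big|\EE[\widetilde h(x+\sqrt bZ)(Z^\top AZ-\operatorname{tr}A)]\big|\le\sqrt2\,b^{-1}\|A\|_F .
$$
The same formula with the fourth Hermite polynomial gives $[g]_4\le\sqrt{24}/b^2$.

(iii) Redraw one summand of $Y=\sum_i\xi_i$, chosen uniformly. Then $\lambda=1/N$ and $\Gamma=\frac12\sum_i(\xi_i\ot+\EE\xi_i\ot)$. With $x=b^{-1}(\sum_i\EE\|\xi_i\|^4)^{1/2}$, parts (i) and (ii) give the bound $C(x+x^2)$. This suffices because $\TV\le1$.
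\end{proof}

The second lemma supplies the Gaussian component that these bounds require. Part (i) adapts the Fisher information method of \cite{ABBN04}, which \cite{BG18} applied to linear images of product measures. Part (ii) uses Nummelin's splitting, as \cite{BC16} do.

\begin{lemma}\label{lem:lin}
Let $v_1,\dots,v_n\in\RR^p$ be non-random, $V=\sum_lv_l\ot$, and $\epsilon^2=\sum_l(v_l^\top V^+v_l)^2$, where $V^+$ is the pseudo-inverse.
\begin{itemize}
\item[(i)] If the $\beta_l$ are independent copies of $\beta$, then $H(\sum_l\beta_lv_l,\Nor(V))\le C\epsilon$, with $C$ absolute.
\item[(ii)] If the $\xi_l$ are independent and $K$-regular, then $\TV(\sum_l\xi_lv_l,\Nor(V))\le C\epsilon$, with $C$ depending only on $K$.
\end{itemize}
\end{lemma}

\begin{proof}
Working in the range of $V$ and changing coordinates, we may assume that $V=I_p$. Then $\epsilon^2=\sum_l\|v_l\|^4$. With $P_{lk}=v_l^\top v_k$, we have $v_l=\sum_kP_{lk}v_k$ and $\sum_kP_{lk}^2=\|v_l\|^2$.

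(i) The density $b$ of $\beta$ vanishes at least quadratically at both ends of its support. So $\ell=-b'/b$ satisfies $\EE\ell(\beta)^2<\infty$. The Stein kernel $\tau(x)=b(x)^{-1}\int_x^\infty yb(y)\dd y$ is a quadratic polynomial on the support. For $F\in C^1$, integration by parts gives
$$
\EE[\beta F(\beta)]=\EE[\tau(\beta)F'(\beta)],\qquad\EE F'(\beta)=\EE[\ell(\beta)F(\beta)].
$$
In particular, $\ell(\beta)$ and $r(\beta):=\tau(\beta)-1$ are centered. Let $Y=\sum_l\beta_lv_l$ and $F\in C^1(\RR^p)$. Note that $v_k^\top\nabla F(Y)$ is the derivative of $F(Y)$ with respect to $\beta_k$. Applying the two identities in turn,
$$
\EE[YF(Y)]-\EE\nabla F(Y)=\sum_{l,k}P_{lk}v_l\,\EE\big[r(\beta_l)v_k^\top\nabla F(Y)\big]=\EE[\mathcal RF(Y)],
$$
where
$$
\mathcal R=\sum_{l,k}P_{lk}\zeta_{lk}v_l,\qquad\zeta_{lk}=r(\beta_l)\ell(\beta_k)-\mathbf 1\{k=l\}r'(\beta_l).
$$
The $\zeta_{lk}$ are centered and have bounded variances. Two of them are uncorrelated unless their unordered index pairs coincide. Therefore $\EE\|\mathcal R\|^2\le C\sum_{l,k}P_{lk}^2\|v_l\|^2=C\epsilon^2$.

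The identity above says that the density $q$ of $Y$ has weak gradient $q(y)\{\EE[\mathcal R\mid Y=y]-y\}$. So the Fisher information of $Y$ relative to $\Nor(I_p)$ is at most $C\epsilon^2$. By the Gaussian logarithmic Sobolev inequality \citep{Gr75}, the relative entropy is at most half of this information. The relative entropy dominates $H^2$, which proves (i).

(ii) There are $q\in(0,1/2]$ and $s>0$, depending only on $K$, such that the law of $\xi_l$ dominates $q$ times the law of a translate of $s\beta$. We may thus write $\xi_l=s\chi_l\beta_l+y_l$, independently over $l$. Here $\chi_l$ is Bernoulli$(q)$, and $(\chi_l,y_l)$ is independent of $\beta_l$. Since $y_l=\EE[\xi_l\mid\chi_l,y_l]$, we have $\EE y_l=0$, $\EE y_l^2=1-qs^2$ and $\EE y_l^4\le K$.

Let $\eta=\|\sum_l(\chi_l-q)v_l\ot\|_F$, so that $\EE\eta\le\epsilon$. Condition on all the $(\chi_l,y_l)$. If $\eta\le q/2$, part (i) and \eqref{eq:DMR} show that $\sum_ls\chi_l\beta_lv_l$ is within $C(\epsilon+\eta)$ of $\Nor(qs^2I_p)$ in total variation. If $\eta>q/2$ this bound is trivial. Hence $\sum_l\xi_lv_l$ is within $C\epsilon$ of $\sum_ly_lv_l+s\sqrt qZ$, with $Z$ independent. Lemma \ref{lem:stein}(iii) concludes.
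\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $G_j\sim\Nor(A_j)$, $j=1,2,3$, be independent of each other and of everything else. Let $h$ be measurable with $|h|\le1$. We compare $\EE h(\UU,S)$ with $\EE h(\UU,G_1+G_2+G_3)$.

\emph{Step 1: the noise.} By \eqref{eq:A1}, $A_1\succeq bI_p$ with $b=1/(K^2C_1)$. If $\|\widehat A-A_1\|_F\le b/2$, then $\widehat A\succeq bI_p/2$. In that case, Lemma \ref{lem:lin}(ii) and \eqref{eq:DMR} bound the total variation distance between the law of $S_1$ given $\mathcal F$ and $\Nor(A_1)$ by
$$
C\Big(\sum_l\|v_l\|^4\Big)^{1/2}+C\|\widehat A-A_1\|_F .
$$
In the other case this bound is trivial. Put $g(x)=\EE[h(\UU,x+G_1)\mid\UU]$. By \eqref{eq:A},
$$
|\EE h(\UU,S)-\EE g(S_2+S_3)|\lesssim p/\sqrt n .
$$
By Lemma \ref{lem:stein}(ii), $[g]_2+[g]_4\le C$.

The next two steps do not use (D4). They apply to any smooth function $g$ depending on $\UU$, with $[g]_j$ standing for a non-random bound.

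\emph{Step 2: the labels.} Given $(\UU,\TT)$, both $g$ and $S_3$ are fixed. Apply Lemma \ref{lem:stein}(i) conditionally to the pair \eqref{eq:pair}, with $A=A_2$. By Lemma \ref{lem:Gamma} and \eqref{eq:Dmom}, for $k\in\{3,4\}$,
\begin{equation}\label{eq:step2}
|\EE g(S_2+S_3)-\EE g(G_2+S_3)|\lesssim[g]_2\,\delta+[g]_k\,n(p/n)^{k/2}.
\end{equation}

\emph{Step 3: the pooled design.} Given $(\UU,G_2)$, both $S_3$ and $G_3$ are centered. By Taylor's formula and \eqref{eq:Q},
\begin{equation}\label{eq:step3}
|\EE g(G_2+S_3)-\EE g(G_2)|+|\EE g(G_2+G_3)-\EE g(G_2)|\le[g]_2\,\EE\|S_3\|^2\lesssim[g]_2\,\delta^2 .
\end{equation}

With $k=4$, the total error is at most $C(\delta+\delta^2)$. Since $\TV\le1$ and $G_1+G_2+G_3\sim\Nor(n\Sigma_0)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gauss}]
By Theorem \ref{th:main}, it remains to compare $\Pi\overline U+G$ with $\Nor(\Sigma)$.

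(i) Apply Lemma \ref{lem:stein}(iii) to $\xi_i=M_i\Pi U_i/\sqrt n$ and to the Gaussian vector $\sqrt nG$, whose covariance is at least $cI_p$. As $\EE\|\Pi U\|^4\le K$, the distance is at most $C(\sum_iM_i^4)^{1/2}/n$. Next, $\delta\le(p+\mm)/\sqrt n$. Jensen's inequality with the weights $M_i/n$ gives $\mm^2\le\mm^3\le\sum_iM_i^4/n$. So $\delta$ is also dominated by the stated bound.

(ii) Truncate the expansion of $U$ at $j\le J$. Then $\Pi\overline U$ becomes a linear form in independent $K$-regular variables, with coefficient vectors $(M_i/n)\Pi g_j$. Put
$$
\pi_j=(\Pi g_j)^\top\Big\{\sum_{k\le J}(\Pi g_k)\ot\Big\}^+\Pi g_j .
$$
Then $0\le\pi_j\le1$ and $\sum_j\pi_j\le p$. In Lemma \ref{lem:lin}(ii),
$$
\epsilon^2=\sum_{i,j}\Big(\frac{M_i^2\pi_j}{n\mm}\Big)^2\le\frac{p\sum_iM_i^4}{(\sum_iM_i^2)^2}.
$$
The resulting bound passes to the limit $J\to\infty$, because $\TV$ is lower semicontinuous under weak convergence. Adding the independent vector $G$ does not increase the distance.
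\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We treat the terms $p/\sqrt n$, $\sqrt{p/\mathcal N}$ and $\mm/\sqrt{\mathcal N}$ in turn. Projecting on fewer coordinates shows that both left sides in the theorem are non-decreasing in $d$. Also, $p$ and $\delta$ grow by a factor of at most $D+1$ when $d$ increases by one. Below, $\epsilon_0$ is a small constant depending on $D$, and $N_0$ is then chosen large. Note that $n\ge\mathcal N\ge N_0$.

\emph{Step 1: the term $p/\sqrt n$.} Take $R=0$, so that $S=\sqrt nW=\sum_l\beta_lv_l$. Suppose first that $\epsilon:=p/\sqrt n\le\epsilon_0$. Let $\mathcal E=\{\|\widehat A-A_1\|_F\le1/2\}$. By \eqref{eq:A} and \eqref{eq:A1}, $\PP(\mathcal E^c)\lesssim\epsilon^2$, and $I_p/2\preceq\widehat A\preceq CI_p$ on $\mathcal E$.

Let $q$ be the density of the measure $\PP(\{S\in\cdot\}\cap\mathcal E)$, and let $\check q(x)=q(-x)$. Given $\TT$, Lemma \ref{lem:lin}(i) compares both $S$ and $-S$ with $\Nor(\widehat A)$. By convexity of $H^2$,
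\begin{equation}\label{eq:hell}
H^2(q,\check q)\lesssim\EE\sum_l\|v_l\|^4\lesssim\epsilon^2 .
\end{equation}

Let $J=\lfloor d/(2D)\rfloor$, so that $(2J+1)^D\asymp p$. For $x\in\RR^p$ define
$$
P_x(t)=\sum_{\mathbf k\in\{0,\dots,2J\}^D}x_{\mathbf k}\phi_{\mathbf k}(t),\qquad F(x)=\int_\cT P_x(t)^3\dd t .
$$
The function $P_{\Phi(s)}$ is a product of Dirichlet kernels of order $J$ centered at $s$. The integral of the cube of one such kernel counts the triples in $\{-J,\dots,J\}^3$ with sum zero, and there are $3J^2+3J+1$ of them. Hence
\begin{equation}\label{eq:meanF}
\EE[F(S)\mid\TT]=\EE\beta^3\,(3J^2+3J+1)^D\,n^{-3/2}\sum_lw_l^3 .
\end{equation}
By Propositions \ref{prop:w}(i) and \ref{prop:third}, $\EE[w_l^3\mathbf 1_{\mathcal E}]\ge\EE w_1^3-C\epsilon\ge1/100$. Therefore $\int Fq\gtrsim p\epsilon$.

We next show that $\int F^4q\lesssim p^4$. The law of $\beta$ is log-concave, so it satisfies a Poincar\'e inequality \citep{Bo99}. By tensorization, $\operatorname{Var}\Theta\le C\,\EE\|\nabla\Theta\|^2$ for smooth functions $\Theta$ of $(\beta_1,\dots,\beta_n)$. Applying this to $\Theta$ and to $(\Theta-\EE\Theta)^2$ gives $\EE(\Theta-\EE\Theta)^4\le C\,\EE\|\nabla\Theta\|^4$. Take $\Theta=F(S)$, with the design fixed in $\mathcal E$. By Bessel's inequality,
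$$
\|\nabla\Theta\|^2=\nabla F(S)^\top\widehat A\,\nabla F(S)\lesssim\int_\cT P_S^4 .
$$
Each $P_S(t)$ is a linear form in the bounded variables $\beta_l$, with variance at most $Cp$. So $\EE[P_S(t)^8\mid\TT]\lesssim p^4$, and the conditional fourth central moment of $F(S)$ is at most $Cp^4$. The fourth moment of \eqref{eq:meanF} is at most $C(p\epsilon)^4$. This proves the claim.

Since $F$ is odd, two applications of the Cauchy--Schwarz inequality and \eqref{eq:hell} give
\begin{align*}
p^2\epsilon^2\lesssim\Big\{\int F(q-\check q)\Big\}^2&\le\int|q-\check q|\int F^2|q-\check q|\\
&\le2H(q,\check q)\Big\{\int F^4q\Big\}^{1/2}\int|q-\check q|\lesssim p^2\epsilon\int|q-\check q| .
\end{align*}
Thus $\TV(S,-S)\ge\frac12\int|q-\check q|-\PP(\mathcal E^c)\gtrsim\epsilon$ if $\epsilon_0$ is small. For symmetric $\nu$, we have $\TV(S,-S)\le2\TV(W,\nu)$. If $p/\sqrt n>\epsilon_0$, decrease $d$ to the largest value for which $p/\sqrt n\le\epsilon_0$. In all cases, when $R=0$,
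\begin{equation}\label{eq:low1}
\inf_\nu\TV(W,\nu)\gtrsim\min\{1,p/\sqrt n\}.
\end{equation}

\emph{Step 2: proof of (i).} Let $\mathcal L$ denote the left side in (i). For $d=1$ we have $\delta^2\le(D+1)(D+2)/N_0$. Decreasing $d$ as before, we may assume that $\delta\le\epsilon_0$ and $d\ge1$.

Let $R$ take the values $-1,0,1$ with probabilities $1/4,1/2,1/4$. Put $r_j=\sum_i(M_i/n)R_i^j$, with $r_0=1$. Let $y=r_2-r_1^2\in[0,1]$, and let $u_0=\Pi1$, which is a unit vector. Here $\Delta_{lk}=(R_{i(k)}-R_{i(l)})(v_l-v_k)$. Expanding \eqref{eq:pair},
$$
\Gamma=\tfrac12(B_2-2r_1B_1+r_2B_0)-\tfrac12(b_2b_0^\top+b_0b_2^\top)+b_1\ot,
$$
where $B_j=\sum_lR_{i(l)}^jv_l\ot$ and $b_j=n^{-1/2}\sum_lR_{i(l)}^jv_l$. Condition on $\UU$ and the labels, and apply Proposition \ref{prop:w}(ii). In root mean square, $B_j$ is within $Cp/\sqrt n$ of $r_jA_1$, and $b_j$ is within $C\sqrt{p/n}$ of $r_ju_0$. Hence
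$$
\EE\|\Gamma-y(A_1-u_0\ot)\|_F\lesssim p/\sqrt n .
$$
By \eqref{eq:A1}, $A_1-u_0\ot\succeq I_p-u_0\ot\succeq0$. Repeat the proof of Theorem \ref{th:main}, with the $\UU$-measurable matrix $y(A_1-u_0\ot)$ in place of $A_2$, and with $G_3=0$. This is allowed because its Step 2 is conditional on $\UU$. On average, the law of $S$ given $\UU$ is thus within $C(p/\sqrt n+\delta^2)$, in total variation, of
$$
\nu_y=\Nor\big(A_1+y(A_1-u_0\ot)\big).
$$

Let primes denote an independent copy of the $R_i$. By the triangle inequality and \eqref{eq:DMR}, every fixed law $\nu$ satisfies
$$
2\,\EE\TV(\nu_y,\nu)\ge\EE\TV(\nu_y,\nu_{y'})\gtrsim\EE\min\{1,\sqrt{p-1}\,|y-y'|\}.
$$
The variable $r_2-r_2'$ has second moment $1/(2\mathcal N)$ and fourth moment at most $3/\mathcal N^2$. By the Paley--Zygmund inequality, $|r_2-r_2'|\ge\mathcal N^{-1/2}/2$ with probability at least $1/48$. By Markov's inequality, $r_1^2+(r_1')^2>\mathcal N^{-1/2}/4$ with probability at most $4\mathcal N^{-1/2}$. So $|y-y'|\ge\mathcal N^{-1/2}/4$ with probability at least $1/96$ when $N_0$ is large. As $p\ge2$, we obtain
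$$
\mathcal L\ge c\sqrt{p/\mathcal N}-C(p/\sqrt n+\delta^2).
$$
By \eqref{eq:low1}, also $p/\sqrt n\lesssim\mathcal L$. Together these give $\delta\le C\mathcal L+C\delta^2$, which proves (i) for small $\epsilon_0$.

\emph{Step 3: proof of (ii).} The constants may now depend on $B$. Put $\epsilon=\min\{1,\mm/\sqrt{\mathcal N}\}$. By \eqref{eq:low1} and monotonicity in $d$, it suffices to prove a lower bound $c\epsilon$ for $d=0$.

Let $q=1/(4\mathcal N\epsilon^2)$, which is at most $1/4$. Take $R=q^{-1/4}(\chi-q)$ with $\chi$ Bernoulli$(q)$, so that $\EE R^4\le1$. Uniformly in $q\le1/4$,
$$
\log\EE e^{\mathrm ix(\chi-q)}=-q(1-q)\frac{x^2}2-\mathrm i\,q(1-q)(1-2q)\frac{x^3}6+O(qx^4).
$$
So there is an absolute $x_0\in(0,1]$ with the following property. For $0\le x\le x_0$, the real part is at least $-qx^2$, and the imaginary part lies in $[-qx^3,-qx^3/20]$. Put
$$
x_i=\frac{x_0\epsilon M_i}{B\mm},\qquad\theta=\frac{x_0\epsilon\,q^{1/4}\sqrt n}{B\mm},\qquad\text{so that}\qquad\theta\sqrt n\,\overline U=\sum_ix_i(\chi_i-q).
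$$
By \eqref{eq:bal}, $x_i\le x_0$. Also $\theta^4\le\epsilon^2\mathcal N/(4\mm^2)\le1$. Since $\sum_iM_i^2=n\mm$ and $\sum_iM_i^3\ge n\mm^2$,
$$
(x_0/B)^3\,\epsilon/4\le q\sum_ix_i^3\le q\sum_ix_i^2\le1/4 .
$$
By Proposition \ref{prop:cov}, $n\Sigma_0\le C$. Consider the characteristic function of $\sqrt n(\overline U+G)$ at $\theta$. Its modulus is at least $c$, and its argument lies in $[-1/4,-c\epsilon]$. Hence $|\EE\sin\{\theta\sqrt n(\overline U+G)\}|\gtrsim\epsilon$. The sine has mean zero under any symmetric law, so Theorem \ref{th:main} with $p=1$ gives
$$
\inf_\nu\TV(W,\nu)\ge c\epsilon-C\mathcal N^{-1/2}\ge\epsilon\big[c-C\max\{\mm^{-1},N_0^{-1/2}\}\big].
$$
This is the required bound if $\mm$ exceeds a constant $\mm_0$ and $N_0$ is large. If $\mm\le\mm_0$, then $\epsilon\le\mm_0^{3/2}/\sqrt n$, and \eqref{eq:low1} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:smooth}]
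Put $g_0(x)=h(\Pi\overline U+x/\sqrt n)$. Then $h(W)=g_0(S)$ and $[g_0]_k=n^{-k/2}[h]_k$. Given $\mathcal F$, replace the $e_l$ one at a time by standard Gaussian variables. By Lindeberg's argument, the error is at most $C[g_0]_3\sum_l\|v_l\|^3$. Gaussian interpolation then replaces $\Nor(\widehat A)$ by $\Nor(A_1)$, with error at most $[g_0]_2\|\widehat A-A_1\|_F$. Use \eqref{eq:A} for these two errors. Next apply \eqref{eq:step2} with $k=3$, and \eqref{eq:step3}, to $g(x)=\EE[g_0(x+G_1)\mid\UU]$. We obtain
$$
|\EE h(W)-\EE h(\Pi\overline U+G)|\lesssim[h]_2\frac{\delta+\delta^2}n+[h]_3\frac{p^{3/2}}{n^2}.
$$
Finally, replace each $(M_i/n)\Pi U_i$ by a centered Gaussian vector with the same covariance. By Lindeberg's argument, this costs at most $C[h]_3\sum_i(M_i/n)^3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:full}]
Let $\varphi$ be $s$-H\"older with constant $L_\varphi$. Under (H1) and (H2), Theorem 1 of \cite{LPSZ25} states that
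$$
\EE\Big|\frac1n\sum_lw_l\varphi(T_l)-\int_\cT\varphi f\Big|^2\lesssim L_\varphi^2\,n^{-1-2s/D}.
$$
For $\varphi=\mu\phi_{\mathbf k}/f$, we have $L_\varphi\lesssim C_\mu(1+d)^s\lesssim C_\mu p^{s/D}$. So $S_\mu=\sqrt n(Q-\Pi)\mu$ satisfies $\EE\|S_\mu\|^2\lesssim C_\mu^2\,p(p/n)^{2s/D}$. This vector is a centered function of $\TT$, and $\sqrt n(\widehat a-a-\Pi\overline U)=S+S_\mu$.

Replace $S_3$ by $S_3+S_\mu$ in the proof of Theorem \ref{th:main}, and keep $G_3$. Steps 1 and 2 are unaffected, and the bound \eqref{eq:step3} gains the term $C[g]_2\EE\|S_\mu\|^2$. The proof of Theorem \ref{th:gauss} then applies without change.
\end{proof}

\end{document}
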